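\documentclass[11pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}
\newtheorem*{question*}{Question}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\newcommand{\dH}{{\dot H_{1/2}}}
\newcommand{\SINE}{\mathscr{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\oS}{\overline{S}}

\begin{document}
\title[The supremum of additive functionals]{The expectation of the supremum of additive functionals under the sine-process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For an arbitrary countable family of real observables of finite variance, the expected supremum of the moduli of the regularized additive functionals under the sine-process is described up to an absolute factor. The family always splits into a part controlled by chaining in the Sobolev norm of order $1/2$, a part controlled by chaining with the Bernstein inequality, and a part in which cancellation plays no role. The same holds for Haar unitary matrices, uniformly in the dimension $n$. Consequently, for $m\le n$, the vector of traces of the first $m$ powers and its Gaussian counterpart have uniformly comparable expectations in all norms if and only if $m=O(n/\sqrt{\log n})$.\\[2pt]
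MSC: 60B20, 60G55, 60G17\\
Keywords: sine-process, additive functional, generic chaining, orthogonal polynomials on the unit circle, Gaussian multiplicative chaos
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Statement of the main result}

The sine-process resembles a logarithmically correlated Gaussian field on large scales and a Poisson process on small ones. Its exponential moments, computed by Bufetov~\cite{Bufetov} from the Borodin---Okounkov---Geronimo---Case formula, give upper bounds for suprema of families of additive functionals. We prove that these bounds, combined with two elementary ones, are sharp up to an absolute factor for every family. This is the counterpart for the sine-process of Talagrand's majorizing measure theorem.

All observables below are real-valued. The letter $C$ stands for positive absolute constants, which may change from line to line.

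The sine-process is the determinantal process on $\R$ with the kernel $\SINE(x,y)=\sin\pi(x-y)/\pi(x-y)$. For a configuration $X$ and $f\in L_1$ write
\begin{equation*}
S_f(X)=\sum_{x\in X}f(x),\qquad \oS_f=S_f-\E S_f.
\end{equation*}
With $\widehat f(u)=\int e^{-iux}f(x)\,dx$, introduce the norms
\begin{gather*}
\|f\|_{1/2}^2=\frac1{4\pi^2}\int_\R|u|\,|\widehat f(u)|^2\,du,\\
\sigma(f)^2=\frac1{4\pi^2}\int_\R\min(|u|,2\pi)\,|\widehat f(u)|^2\,du
=\frac12\iint_{\R^2}|f(x)-f(y)|^2\SINE(x,y)^2\,dxdy.
\end{gather*}
As in~\cite{Bufetov}, the corresponding completions of $C_c^\infty(\R)$ are denoted by $\dH(\R)$ and $\dH(\SINE)$. Since $\sigma(f)^2=\Var S_f$, the regularized functional $\oS_f$ is defined for all $f\in\dH(\SINE)$. The latter space contains both $\dH(\R)$ and $L_2$.

Three estimates for $\oS_f$ are available:
\begin{align}
\E\exp\oS_f&\le\exp\bigl(\|f\|_{1/2}^2/2\bigr),&& f\in\dH(\R),\label{eq:gauss}\\
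\E\exp\oS_f&\le\exp\textstyle\int(e^f-1-f),&& f\in L_2\cap L_\infty,\label{eq:poisson}\\
|\oS_f|&\le S_{|f|}+\E S_{|f|},&& f\in L_1.\label{eq:trivial}
\end{align}
The first follows from~\cite[Theorem~1 and Corollary~1]{Bufetov}, because for real $f$ the Fredholm determinant in that theorem lies in $[0,1]$. The second follows from the bound $\det(1+A)\le\exp\tr A$ for $A=\SINE(e^f-1)\SINE$ if $f$ has compact support, and then from the Fatou lemma. The third is obvious.

For a nonempty, at most countable set $T\subset\dH(\SINE)$ put
\begin{equation*}
W(T)=\E\sup_{f\in T}|\oS_f|.
\end{equation*}
For a subset $A$ of a seminormed space $B$ and $\alpha=1,2$ put
\begin{equation*}
\gamma_\alpha(A,B)=\inf\,\sup_{a\in A}\sum_{j\ge0}2^{j/\alpha}\dist_B(a,A_j),
\end{equation*}
the infimum being taken over sets $A_j\subset B$ with $A_0=\{0\}$ and $|A_j|\le2^{2^j}$. Up to an absolute factor this is Talagrand's chaining functional of $A\cup\{0\}$; see~\cite{TalagrandBook}.

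\begin{theorem}\label{thm:main}
For any nonempty, at most countable $T\subset\dH(\SINE)$ we have $C^{-1}\mathscr D(T)\le W(T)\le C\mathscr D(T)$, where
\begin{equation*}
\mathscr D(T)=\inf\Bigl\{\gamma_2(T_1,\dH(\R))+\gamma_2(T_2,L_2)+\gamma_1(T_2,L_\infty)+\E\sup_{f\in T_3}S_{|f|}\Bigr\}.
\end{equation*}
The infimum is taken over at most countable sets $T_1\subset\dH(\R)$, $T_2\subset L_2\cap L_\infty$, $T_3\subset L_1\cap L_2$ such that $T\subset T_1+T_2+T_3$. In particular, $W(T)$ is finite if and only if $\mathscr D(T)$ is finite.
\end{theorem}

The three sets correspond to the estimates \eqref{eq:gauss}--\eqref{eq:trivial}, and the content of the theorem is the lower bound on $W(T)$. The last term of $\mathscr D(T)$ is still an expectation under the process, just as in the theorem of Bednorz and Martynek~\cite{BM} for the Poisson case. It involves only sums of nonnegative terms. Thus chaining accounts for all the cancellation.

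Theorem~\ref{thm:main} is derived from a comparison with a Gaussian process. Let $Z_f$ be the centered Gaussian process, linear in $f$, with $\E Z_f^2=\sigma(f)^2$.

\begin{theorem}\label{thm:gauss}
Let $T\subset\dH(\SINE)$ be at most countable and let $W(T)<\infty$. Then there exist functions $h_f\in L_1\cap L_2$, $f\in T$, such that
\begin{equation}\label{eq:main-gauss}
\sup_{f\in T}\|h_f\|_{L_1}+\E\sup_{f\in T}|Z_{f-h_f}|\le CW(T).
\end{equation}
\end{theorem}

We also prove both theorems, with constants independent of $n$, for the eigenangles of a Haar unitary $n\times n$ matrix $\mathbf U$. In that setting the observables are square-integrable functions on $\TT=\R/2\pi\mathbb Z$, the $L_p$-norms and the integral in~\eqref{eq:poisson} refer to the intensity measure $n\,d\theta/2\pi$, and, in terms of Fourier coefficients,
\begin{equation*}
\|f\|_{1/2}^2=\sum_k|k|\,|\widehat f(k)|^2,\qquad\sigma(f)^2=\sum_k\min(|k|,n)\,|\widehat f(k)|^2.
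\end{equation*}
The estimates \eqref{eq:gauss}--\eqref{eq:trivial} remain valid, the first one by~\cite{BO,GC}.

Let $\mathcal N_1,\mathcal N_2,\dots$ be independent standard complex Gaussian variables. Write
\begin{equation*}
\mathbf p=(\tr\mathbf U,\dots,\tr\mathbf U^m),\qquad\mathbf g=(\mathcal N_1,\sqrt2\mathcal N_2,\dots,\sqrt m\mathcal N_m).
\end{equation*}

\begin{corollary}\label{cor:traces}
For $2\le m\le n$ and any norm on $\mathbb C^m=\R^{2m}$ we have
\begin{equation*}
C^{-1}\,\E\|\mathbf p\|\le\E\|\mathbf g\|\le C\Bigl(1+\frac{m\sqrt{\log m}}n\Bigr)\E\|\mathbf p\|.
\end{equation*}
If $m\le n$ and $m\sqrt{\log m}/n\to\infty$ along a sequence, then there are norms for which $\E\|\mathbf g\|/\E\|\mathbf p\|\to\infty$. Hence, for $m\le n$, the two expectations are uniformly comparable in all norms exactly when $m=O(n/\sqrt{\log n})$.
\end{corollary}

\begin{remark*}
None of the three sets in Theorem~\ref{thm:main} can be omitted. For a nonzero $f\in C_c^\infty(\R)$ and $R\to\infty$, each of the functions $f(x/R)$, $R^{-1/2}f(x/R)\cos Rx$, $Rf(Rx)$ stays bounded in one of the spaces $\dH(\R)$, $L_2\cap L_\infty$, $L_1$ and is unbounded in the sum of the other two. The last example also shows that the corrections $h_f$ in Theorem~\ref{thm:gauss} are needed.
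\end{remark*}

We work on the circle first. Theorem~\ref{thm:gauss} is reduced by duality to a statement about conditional expectations of the Gaussian field that are bounded by the density of particles. Using orthogonal polynomials of the critical multiplicative chaos, we reproduce such a conditional expectation by the unitary ensemble, up to an error with a \emph{bounded potential}. Errors of this kind are controlled by the characteristic function $\E\exp(iS_f)$. The sine-process is then reached by a scaling limit.

\subsection{Historical remarks}
The expected supremum of a Gaussian process was characterized by Talagrand~\cite{Talagrand87} in 1987. Decomposition theorems were later proved for Bernoulli processes by Bednorz and Lata\l a~\cite{BL} and for infinitely divisible processes by Bednorz and Martynek~\cite{BM}. Theorem~\ref{thm:gauss} is modelled on the first of these and Theorem~\ref{thm:main} on the second. Both models concern sums of independent terms, whereas the Sobolev term in Theorem~\ref{thm:main} comes from the long-range dependence of the particles. Liu~\cite{Liu} found an information-theoretic approach to Talagrand's theorem; for subsequent work, including new proofs of the Bernoulli theorem, see~\cite{BMM,vanHandel,LiuZadik,Zadik}. Pathak and Zhivotovskiy~\cite{PZ} extend the Gaussian lower bound to a class of non-Gaussian vectors. By the remark above, a bound of that form in the metric $\sigma$ is false for the sine-process.

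For random matrices, suprema have been studied for particular families, where much more than the order of magnitude is known. The main example is the logarithm of the characteristic polynomial~\cite{ABB,CMN,PaqZei}, whose scaling limit governs the excess in the Paley---Wiener space~\cite{BSZ,BufetovExcess}. We know of no earlier two-sided estimate valid for all families. Diaconis and Shahshahani~\cite{DS} proved that $\mathbf p$ converges to $\mathbf g$ for fixed $m$. Johansson and Lambert~\cite{JL} proved closeness in total variation for $m\le n^\alpha$, $\alpha<1/2$. Corollary~\ref{cor:traces} concerns a coarser comparison and finds its exact range.

Our proof uses the theorems of Killip and Nenciu~\cite{KN} and of Chhaibi and Najnudel~\cite{CN}, the lifting argument of Liu~\cite{Liu}, and the log-concave coupling of Hua, Song and Tudose~\cite{HST}. Other borrowed devices are indicated where they occur.

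\section{Beginning of the proof of Theorem~\ref{thm:gauss}: duality on the circle}\label{sec:dual}

In Sections~\ref{sec:dual}--\ref{sec:chaos} the dimension $n$ is fixed and $T$ is a finite set of bounded functions on $\TT$. Write $\langle f,g\rangle=\int fg\,d\theta/2\pi$. With respect to $d\theta/2\pi$ the eigenangles form a determinantal process with the projection kernel $K_n(x,y)=\sum_{k=0}^{n-1}e^{ik(x-y)}$.

Let $\Lambda$, $\Lambda_n$, $F_n$, $P_r$ be the Fourier multipliers with the symbols $|k|$, $\min(|k|,n)$, $(1-|k|/n)_+$, $r^{|k|}$. The Fej\'er operator $F_n$ and the Poisson operator $P_r$ are averages of rotations, and
\begin{equation}\label{eq:mult}
\Lambda_n=n(1-F_n),\qquad\Lambda_nF_n=\Lambda F_n.
\end{equation}
Put $\nabla f(x,y)=f(x)-f(y)$ and $d\nu=\frac12|K_n(x,y)|^2\,dxdy/4\pi^2$. The measure $\nu$ on $\TT^2$ is finite, and
\begin{equation*}
\langle\Lambda_nf,g\rangle=\int\nabla f\,\nabla g\,d\nu,\qquad\sigma(f)^2=\int(\nabla f)^2\,d\nu.
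\end{equation*}

The dual form of Theorem~\ref{thm:gauss} is the following.

\begin{proposition}\label{prop:dual}
Let $\tau$ be a random element of $T$ defined jointly with $Z$. Let functions $Y_t$, $t\in T$, satisfy
\begin{equation*}
\|Y_t\|_\infty\le n,\qquad\E[Z_f\mid\tau]=\langle Y_\tau,f\rangle\quad\text{for all }f\in L_2.
\end{equation*}
Then $\E\langle Y_\tau,\tau\rangle\le CW(T)$.
\end{proposition}

\begin{corollary}\label{cor:finite}
Theorem~\ref{thm:gauss} holds for finite sets of bounded functions on $\TT$, with a constant independent of $n$.
\end{corollary}

\begin{proof}[Proof of the corollary]
We may assume that $0\in T$ and $W(T)>0$. For $h=(h_t)\in L_2^T$ put
\begin{equation*}
\mathscr K(h)=\E\max_{t\in T}\bigl(Z_{t-h_t}+\|h_t\|_{L_1}\bigr)
=\max_{\omega,a}\sum_{t\in T}\bigl(\E\,\omega_tZ_{t-h_t}+\langle a_t,h_t\rangle\bigr).
\end{equation*}
Here $\omega_t\ge0$ are random variables with sum one and $a_t$ are functions with $|a_t|\le n\E\omega_t$. The pairs $(\omega,a)$ form a convex weakly compact set in a Hilbert space. The last sum is continuous and affine in $(\omega,a)$ and in $h$ separately.

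By the minimax theorem there is a pair $(\omega,a)$ for which the infimum of this sum over $h$ equals $\inf\mathscr K$. This infimum is finite, so $\E\,\omega_tZ_f=\langle a_t,f\rangle$ for all $t$ and $f$, and $\inf\mathscr K=\sum_t\langle a_t,t\rangle$. Choose $\tau$ with the conditional distribution $\omega$ and put $Y_t=a_t/\E\omega_t$, with $0/0=0$. Proposition~\ref{prop:dual} gives an $h$ with $\mathscr K(h)\le CW(T)$.

Both $\max_t\|h_t\|_{L_1}$ and $\E\max_tZ_{t-h_t}$ are at most $\mathscr K(h)$. Replace $h_t$ by $h_t-h_0$. The first quantity at most doubles and the second does not change. The Gaussian family now contains zero, whence $\E\max|Z_{t-h_t}|\le2\E\max Z_{t-h_t}$.
\end{proof}

Proposition~\ref{prop:dual} is a consequence of the next two statements.

\begin{proposition}\label{prop:bounded}
Let $\tau$ be a random element of $T$ and let $A>0$. Assume that functions $u_t$ satisfy $\|u_t\|_\infty\le A$ and
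\begin{equation*}
\E\exp\langle\Lambda_nu_\tau,f\rangle\le\exp\bigl(A^2\sigma(f)^2/2\bigr),\qquad f\in L_2.
\end{equation*}
Then $\E\langle\Lambda_nu_\tau,\tau\rangle\le CAW(T)$.
\end{proposition}

\begin{proposition}\label{prop:coupling}
Put $c=1/20$. Under the assumptions of Proposition~\ref{prop:dual} there exist functions $V_t$, $u_t$ such that $cY_\tau=V_\tau+\Lambda_nu_\tau$ almost surely, $\|u_t\|_\infty\le C$, and
\begin{equation}\label{eq:V}
\E\langle V_\tau,\tau\rangle\le W(T),\qquad\E\exp\langle V_\tau,f\rangle\le\exp\bigl(\sigma(f)^2/2\bigr),\quad f\in L_2.
\end{equation}
\end{proposition}

Indeed, the Jensen inequality gives $\E\exp\langle Y_\tau,f\rangle\le\exp(\sigma(f)^2/2)$. By~\eqref{eq:V} and the Cauchy---Schwarz inequality, $\E\exp\langle\Lambda_nu_\tau,f\rangle\le\exp(2\sigma(f)^2)$. Hence Proposition~\ref{prop:bounded} applies with an absolute constant $A$, and $c\,\E\langle Y_\tau,\tau\rangle\le W(T)+CW(T)$.

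\section{Characteristic functions and bounded potentials}

In this section we prove Proposition~\ref{prop:bounded}. Let $B$ be the compression of $e^{if}$ to the range of $K_n$. Then $|\E e^{iS_f}|^2=\det B^*B\le\exp(-\tr(1-B^*B))$. Computing the trace, we obtain
\begin{equation}\label{eq:char}
-\log|\E\exp(i\oS_f)|\ge\int(1-\cos\nabla f)\,d\nu.
\end{equation}

Denote entropy by $H$ and mutual information by $I$. The next lemma combines the classical bound for the logarithmic integral with the lifting to type classes introduced in~\cite{Liu}; see also~\cite{vanHandel}. Functionals of self-couplings similar to $R$ appear in~\cite{Liu,LiuZadik}.

\begin{lemma}\label{lem:jensen}
Let $\xi_t$, $t\in T$, be centered random variables and let $p$ be a probability distribution on $T$. Put $\psi_\lambda(s,t)=-\log|\E e^{i\lambda(\xi_t-\xi_s)}|\in[0,\infty]$ and
\begin{equation*}
R(\lambda)=\min\bigl\{I(\tau;\tau')+\E\psi_\lambda(\tau,\tau')\bigr\},
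\end{equation*}
where the minimum is over all joint distributions with both marginals equal to $p$. Then
\begin{equation*}
\int_0^\infty R(\lambda)\,\frac{d\lambda}{\lambda^2}\le\pi\,\E\max_{t\in T}\xi_t.
\end{equation*}
\end{lemma}

\begin{proof}
1. Take real numbers $x_1,\dots,x_L$ with maximum $b$ and arithmetic mean $\bar x$. The function $\phi(\lambda)=L^{-1}\sum_je^{i\lambda(b-x_j)}$ is bounded by one in the upper half-plane. By convexity and the Poisson---Jensen inequality,
\begin{equation*}
-y(b-\bar x)\le\log\phi(iy)\le\frac y\pi\int_\R\frac{\log|\phi(\lambda)|}{\lambda^2+y^2}\,d\lambda,\qquad y>0.
\end{equation*}
Dividing by $y$ and letting $y\to0$, we get
\begin{equation}\label{eq:logint}
\int_0^\infty-\log\Bigl|\frac1L\sum_je^{i\lambda x_j}\Bigr|^2\,\frac{d\lambda}{\lambda^2}\le\pi(b-\bar x).
\end{equation}

2. Choose distributions $p_M\to p$ whose weights are multiples of $1/M$. Let $\mathcal T_M\subset T^M$ be the set of words with the empirical distribution $p_M$. For independent copies $\xi^{(1)},\dots,\xi^{(M)}$ of the family $\xi$ put
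\begin{equation*}
\phi_M(\lambda)=\frac1{|\mathcal T_M|}\sum_{\mathbf t\in\mathcal T_M}\exp\Bigl(i\lambda\sum_{j=1}^M\xi^{(j)}_{t_j}\Bigr).
\end{equation*}
Take the expectation in~\eqref{eq:logint}. The convexity of $-\log$ yields
\begin{equation}\label{eq:lifted}
\int_0^\infty-\frac1M\log\E|\phi_M(\lambda)|^2\,\frac{d\lambda}{\lambda^2}\le\pi\,\E\max_t\xi_t.
\end{equation}

3. Expand $\E|\phi_M|^2$ as a sum over pairs of words and group the pairs by their joint empirical distribution $q$. There are at most $(M+1)^{|T|^2}$ groups. A group contains at most $e^{MH(q)}$ pairs, and the expectation corresponding to each pair has modulus $\exp(-M\int\psi_\lambda\,dq)$. Moreover, $|\mathcal T_M|\ge(M+1)^{-|T|}e^{MH(p_M)}$; see~\cite[Chapter~2]{CK}. Since $2H(p_M)-H(q)$ is the mutual information of $q$, we have
\begin{equation*}
\E|\phi_M(\lambda)|^2\le(M+1)^{|T|^2+2|T|}e^{-MR_M(\lambda)},
\end{equation*}
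where $R_M$ is defined as $R$, with $p_M$ in place of $p$. The minimized expression is lower semicontinuous on the compact set of distributions on $T^2$, so $\liminf R_M(\lambda)\ge R(\lambda)$. The integrand in~\eqref{eq:lifted} is nonnegative, and the Fatou lemma concludes the proof.
\end{proof}

The estimate~\eqref{eq:char} sees $\nabla f$ only modulo $2\pi$. We therefore recover $\nabla\tau$ from its phases at dyadic frequencies, in the manner of phase estimation~\cite{Kitaev}.

\begin{proof}[Proof of Proposition~\ref{prop:bounded}]
By homogeneity we may take $A=1$. Put $\zeta_t=\nabla u_t$, so that $|\zeta_t|\le2$. For any $d\in L_2(\nu)$ we have
\begin{equation*}
\E\exp\int\zeta_\tau d\;d\nu\le\exp\Bigl(\frac12\int d^2\,d\nu\Bigr).
\end{equation*}
For $d=\nabla f$ this is our assumption. The general case follows by projecting $d$ onto the closed span of such functions, which contains all $\zeta_t$. If now $s$ is a random element with finitely many values and $d_s\in L_2(\nu)$, then the variational formula for relative entropy gives
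\begin{equation}\label{eq:DV}
\E\int\zeta_\tau d_s\,d\nu\le I(\tau;s)+\frac12\E\int d_s^2\,d\nu.
\end{equation}

Apply Lemma~\ref{lem:jensen} to $\xi_t=\oS_t$ and the distribution of $\tau$. Averaging over $\lambda_0\in[1,2]$ with respect to $d\lambda_0/\lambda_0$, we find a sequence $\lambda_k=2^k\lambda_0$ such that
\begin{equation}\label{eq:sumR}
\sum_{k\in\mathbb Z}R(\lambda_k)/\lambda_k\le5W(T).
\end{equation}
Fix integers $a<b$ and put $s_a=0$. For $a<k\le b$ let the pair $(\tau,s_k)$ attain the minimum $R(\lambda_k)$, the elements $s_k$ being conditionally independent given $\tau$. Denote by $[x]$ the representative of $x$ modulo $2\pi$ in $(-\pi,\pi]$, and put
\begin{equation*}
e_k=[\lambda_k\nabla(\tau-s_k)],\qquad\varepsilon_k=I(\tau;s_k)+\E\int e_k^2\,d\nu.
\end{equation*}
Since $[x]^2\le5(1-\cos x)$, the estimate~\eqref{eq:char} gives $\varepsilon_k\le5R(\lambda_k)$ for $k>a$. Also, $\varepsilon_a\le\lambda_a^2\max_t\sigma(t)^2$.

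For $a<k\le b$ consider $x_k=2e_{k-1}-e_k$. The function
\begin{equation*}
[x_k]=[\lambda_k\nabla(s_k-s_{k-1})]
\end{equation*}
depends only on $(s_{k-1},s_k)$, so~\eqref{eq:DV} applies to it. By conditional independence, $I(\tau;s_{k-1},s_k)\le I(\tau;s_{k-1})+I(\tau;s_k)$. For all real $x$ we have $|[x]|\le|x|$ and $|x-[x]|\le x^2$. Therefore
\begin{equation*}
\E\int\zeta_\tau x_k\,d\nu\le I(\tau;s_{k-1},s_k)+\Bigl(\frac12+2\Bigr)\E\int x_k^2\,d\nu\le C(\varepsilon_{k-1}+\varepsilon_k).
\end{equation*}
Divide by $\lambda_k$ and sum over $k$. The sum $\sum x_k/\lambda_k$ telescopes, and by~\eqref{eq:sumR} we obtain
\begin{equation*}
\E\int\zeta_\tau\Bigl(\frac{e_a}{\lambda_a}-\frac{e_b}{\lambda_b}\Bigr)d\nu\le CW(T)+C\lambda_a\max_t\sigma(t)^2.
\end{equation*}
The functions in $T$ are bounded, so $e_a/\lambda_a=\nabla\tau$ once $-a$ is large. Moreover, $|e_b|\le\pi$. It remains to let $a\to-\infty$ and $b\to+\infty$.
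\end{proof}

\section{Orthogonal polynomials of the critical chaos}\label{sec:chaos}

Our next goal is Proposition~\ref{prop:coupling}. We discard the elements of $T$ having probability zero. As $Z_1=0$, the functions $Y_t$ have zero average.

Let $n_0$ be a large absolute constant. If $n<n_0$, take $V_t=0$ and $u_t=c\Lambda_n^{-1}Y_t$. The operator $\Lambda_n^{-1}-1/n$ involves fewer than $2n_0$ harmonics, so $\|u_t\|_\infty\le C$. From now on
\begin{equation*}
n\ge n_0,\qquad N=\lfloor n/3\rfloor,\qquad r=\sqrt{1-1/N}.
\end{equation*}

\subsection{A log-concave coupling}
The following lemma is essentially~\cite[Proposition~3.3]{HST}. We reproduce the short argument.

\begin{lemma}\label{lem:HST}
Let $G$ be a standard Gaussian vector in $\R^d$, defined jointly with $\tau$, and let $a_t=\E[G\mid\tau=t]$. There is another coupling of the same two distributions for which
\begin{equation*}
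\E\bigl[e^{w\cdot(G-a_\tau/2)}\mid\tau\bigr]\le e^{|w|^2/2},\qquad w\in\R^d.
\end{equation*}
\end{lemma}

\begin{proof}
Let $p_t=\mathbb P(\tau=t)$ and $p_*=\min p_t$. For a tuple of affine functions $\ell=(\ell_t)$ put
\begin{equation*}
\Theta(\ell)=\E\log\sum_tp_te^{\ell_t(G)}-\sum_tp_t\ell_t(a_t/2).
\end{equation*}
The weights $q_t=\frac12(\mathbb P(\tau=t\mid G)+p_t)$ sum to one and satisfy $\E q_t\ell_t(G)=p_t\ell_t(a_t/2)$. Hence $\Theta$ does not change when one affine function is added to all $\ell_t$, and
\begin{equation*}
\Theta(\ell)\ge\log p_*+\frac{p_*}2\,\E\bigl(\max_t\ell_t(G)-\min_t\ell_t(G)\bigr).
\end{equation*}
Thus $\Theta$ attains its minimum. At a minimum point define the new coupling by $\mathbb P(\tau=t\mid G)=p_te^{\ell_t(G)}/\sum_sp_se^{\ell_s(G)}$. The vanishing of the gradient of $\Theta$ means that $\mathbb P(\tau=t)=p_t$ and $\E[G\mid\tau=t]=a_t/2$.

The conditional distributions of $G$, as well as all their exponential tilts, have log-concave densities with respect to the Gaussian measure. By the Brascamp---Lieb inequality~\cite{BrLieb} their covariance matrices do not exceed the identity. This bounds the Hessian of the logarithm of the conditional Laplace transform and proves the lemma.
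\end{proof}

\subsection{Polynomial multipliers}
Let $|x-y|$ denote the distance on $\TT$, and put
\begin{equation*}
E_\rho(\theta)=\log|1-\rho e^{i\theta}|^2=-\sum_{k\ne0}\rho^{|k|}e^{ik\theta}/|k|.
\end{equation*}

\begin{lemma}\label{lem:poly}
Let $v$ and $\Xi$ be real trigonometric polynomials of degree less than $n$ with zero average. Let $v$ be deterministic with $\|\Lambda v\|_\infty\le n/20$, and let $\Xi$ be random with
\begin{equation}\label{eq:Xi}
\E\exp\langle\Xi,f\rangle\le\exp\sum_{0<|k|<n}|\widehat f(k)|^2/|k|,\qquad f\in L_2.
\end{equation}
Put $\Delta=v+\Xi$. For every $x\in\TT$ there exist a random variable $M\ge0$ with $\E M\le C$ and random algebraic polynomials $q_+$, $q_-$ of degree at most $N$ such that
\begin{equation*}
|q_\pm(e^{iy})|^2\le e^{\pm\Delta(y)}\quad\text{for all }y\in\TT,\qquad|q_\pm(re^{ix})|^2\ge e^{\pm\Delta(x)-M}.
\end{equation*}
\end{lemma}

\begin{proof}
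By symmetry it is enough to construct $q_+$.

1. We treat $v$ by the usual discretization of a potential; cf.~\cite{Totik}. Let $l=\lfloor N/2\rfloor\ge n/10$. The function $w=l-\Lambda v$ lies between $l/2$ and $3l/2$. Divide $\TT$ into $l$ arcs of unit mass with respect to $w\,d\theta/2\pi$. Their lengths are comparable to $1/n$. Let $\theta_j$ be their centres of mass.

Take $\rho\in\{r,r^2\}$. We have
\begin{equation*}
\int E_\rho(y-\theta)w(\theta)\frac{d\theta}{2\pi}=P_\rho v(y),\qquad\|P_\rho v-v\|_\infty\le\|\Lambda v\|_\infty\log\frac1\rho\le C,
\end{equation*}
and $|E_\rho''(\theta)|\le Cn^2/(1+n|\theta|)^2$. Expand $E_\rho(y-\theta)$ by the Taylor formula at $\theta_j$ on each arc. The linear terms integrate to zero, so
\begin{equation*}
\Bigl|\sum_jE_\rho(y-\theta_j)-P_\rho v(y)\Bigr|\le C\sum_{j\ge1}j^{-2}\le C.
\end{equation*}
Thus for $q_1(z)=\prod_j(1-re^{-i\theta_j}z)$ both $\log|q_1(e^{iy})|^2$ and $\log|q_1(re^{iy})|^2$ differ from $v(y)$ by at most $C$.

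2. For real $\lambda$ the assumption~\eqref{eq:Xi} gives
\begin{equation*}
\E e^{\lambda(\Xi(y)-\Xi(x))}\le(2+n|x-y|)^{C\lambda^2},\qquad\E e^{\lambda\Xi'(y)/n}\le e^{\lambda^2}.
\end{equation*}
On an arc $J$ of length $2\pi/n$ with an endpoint $y$ we have $|\Xi-\Xi(x)|\le|\Xi(y)-\Xi(x)|+\int_J|\Xi'|$. By the Cauchy---Schwarz and Jensen inequalities,
\begin{equation*}
\E\exp\max_J|\Xi-\Xi(x)|\le C(1+n|x-y|)^C.
\end{equation*}
Fix a large enough absolute integer $b$ and sum over $n$ arcs covering $\TT$. We see that
\begin{equation*}
M'=\max_{y\in\TT}\bigl(|\Xi(y)-\Xi(x)|-2b\log(1+n|x-y|)\bigr)\ge0
\end{equation*}
satisfies $\E e^{M'}\le C$.

Let $d=\lfloor N/(2b)\rfloor$ and $q_2(z)=\bigl(d^{-1}\sum_{j=0}^{d-1}e^{-ijx}z^j\bigr)^b$. The degree of $q_2$ is at most $N/2$, and
\begin{equation*}
|q_2(e^{iy})|\le C(1+n|x-y|)^{-b},\qquad q_2(re^{ix})\ge r^{N/2}\ge1/2.
\end{equation*}
The polynomial $q_+=C^{-1}e^{(\Xi(x)-M')/2}q_1q_2$ has the required properties, with $M=M'+C$.
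\end{proof}

\subsection{The chaos and the unitary ensemble}
We recall some facts from~\cite{Simon}. Let $\mu$ be a finite measure with infinite support on the unit circle. Denote by $\Phi_j$ its monic orthogonal polynomials and by $\varphi_j=\kappa_j\Phi_j$ the orthonormal ones. Put $\Phi_j^*(z)=z^j\overline{\Phi_j(1/\bar z)}$ and $\varphi_j^*=\kappa_j\Phi^*_j$. In terms of the Verblunsky coefficients $\alpha_j$,
\begin{equation}\label{eq:szego}
\Phi_{j+1}^*=\Phi_j^*-\alpha_jz\Phi_j,\qquad\kappa_j^{-2}=\mu(\TT)\prod_{i<j}(1-|\alpha_i|^2).
\end{equation}
In the closed disc $\Phi_j^*$ has no zeros and $|\Phi_j|\le|\Phi_j^*|$. The Christoffel function is the reciprocal of
\begin{equation}\label{eq:extremal}
Q_j(z;\mu)=\sum_{i<j}|\varphi_i(z)|^2=\max_{\deg q<j}\frac{|q(z)|^2}{\int|q|^2\,d\mu}.
\end{equation}
For $|z|=r$ the Christoffel---Darboux formula reads $|\varphi_j^*|^2=Q_j/N+|\varphi_j|^2$. For an integer $a\ge0$ put
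\begin{equation*}
U_a(x;\mu)=\frac1N\sum_{j=a}^{a+N-1}\log|\varphi_j^*(re^{ix})|^2.
\end{equation*}
Using the concavity of the logarithm for the upper bound, we obtain
\begin{equation}\label{eq:UQ}
\log\frac{Q_a(re^{ix};\mu)}N\le U_a(x;\mu)\le\log\frac{2Q_{a+N}(re^{ix};\mu)}N.
\end{equation}

Consider the Gaussian field $\Gamma(\theta)=2\operatorname{Re}\sum_{k\ge1}k^{-1/2}\mathcal N_ke^{ik\theta}$. Its critical chaos is the measure
\begin{equation}\label{eq:chaos}
\mathscr M(\Gamma)=\lim_{\gamma\uparrow1}\frac1{1-\gamma}\lim_{\rho\uparrow1}(1-\rho^2)^{\gamma^2}e^{\gamma P_\rho\Gamma}\frac{d\theta}{2\pi},
\end{equation}
the limits being weak limits in probability; see~\cite[Section~1.3]{CN}. We use two known results.

\begin{theorem}[{\cite[Theorem~2.1]{CN}, \cite[Theorem~1 and Proposition~B.2]{KN}}]\label{thm:known}
The Verblunsky coefficients $\alpha_j$, $j\ge0$, of $\mathscr M(\Gamma)$ are independent and rotation invariant, and $|\alpha_j|^2$ has the Beta distribution with parameters $1$ and $j+1$. If $\eta$ is independent of them and uniform on the unit circle, then
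\begin{equation*}
\Psi(z)=\Phi_{n-1}^*(z)-\eta z\Phi_{n-1}(z)=\prod_{j=1}^n(1-e^{-i\theta_j}z),
\end{equation*}
where $\theta_1,\dots,\theta_n$ are distributed as the eigenangles of $\mathbf U$.
\end{theorem}

Fix $|z|<1$. By~\eqref{eq:szego}, rotation invariance and the mean value theorem, $\log|\Phi_j^*(z)|$ is a martingale starting from zero, and
\begin{equation}\label{eq:martingale}
\log|\Phi_j^*(z)|=\E\bigl[\log|\Psi(z)|\bigm|\alpha_0,\dots,\alpha_{j-1}\bigr],\qquad j\le n-1.
\end{equation}
Further, $\E\log(1-|\alpha_j|^2)=-1/(j+1)$. If $\mu$ is the chaos normalized to have mass one, it follows that $\E\log|\varphi_j^*(z)|^2=\sum_{i=1}^j1/i$. Therefore
\begin{equation}\label{eq:meanU}
|\E U_a(x;\mu)-\log N|\le C,\qquad a\in\{0,4N\}.
\end{equation}

\subsection{Proof of Proposition~\ref{prop:coupling}}
1. Let $\Gamma^<$ be the part of $\Gamma$ with frequencies less than $n$. Define a random trigonometric polynomial $G$ of degree less than $n$, with zero average, by requiring $\langle\Lambda G,f\rangle=Z_f$ for all $f$ of degree less than $n$. Then $G$ has the distribution of $\Gamma^<$. So does
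\begin{equation*}
G_1=2cF_nG+(1-4c^2F_n^2)^{1/2}G',
\end{equation*}
where $G'$ is a copy of $G$ independent of $(G,\tau)$. We have $\Lambda\E[G_1\mid\tau]=2cF_nY_\tau$.

Apply Lemma~\ref{lem:HST} to the normalized Fourier coefficients of $G_1$. This gives a coupling of $\tau$ with a copy $\Gamma_1^<$ of $\Gamma^<$, whose conditional expectation $v_\tau$ satisfies
\begin{equation*}
\Lambda v_t=cF_nY_t,\qquad\|\Lambda v_t\|_\infty\le n/20.
\end{equation*}
The conclusion of the proposition involves only the distribution of $\tau$, so we may work with this coupling.

Take a copy $\Gamma_0$ of the whole field, independent of $(\tau,\Gamma_1^<)$, and put
\begin{equation*}
\Delta=\Gamma_1^<-\Gamma_0^<,\qquad\Gamma_1=\Gamma_0+\Delta.
\end{equation*}
Then $\Gamma_1$ is again a copy of $\Gamma$. By Lemma~\ref{lem:HST}, the polynomial $\Xi=\Delta-v_\tau$ satisfies~\eqref{eq:Xi} conditionally on $\tau$.

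Let $\mu_0$ be the measure $\mathscr M(\Gamma_0)$ normalized to have mass one, and let $\mu_1=e^\Delta\mu_0$. Since $\Delta$ is continuous, \eqref{eq:chaos} gives $\mathscr M(\Gamma_1)=e^\Delta\mathscr M(\Gamma_0)$. Thus $\mu_1$ is proportional to $\mathscr M(\Gamma_1)$, and Theorem~\ref{thm:known} applies to its monic orthogonal polynomials.

2. Fix $x\in\TT$, put $z=re^{ix}$, and apply Lemma~\ref{lem:poly} conditionally on $\tau$. Multiplying the test polynomials in~\eqref{eq:extremal} by $q_-$ and by $q_+$, we obtain
\begin{equation*}
Q_{2N}(z;\mu_1)\ge e^{-\Delta(x)-M}Q_N(z;\mu_0),\qquad Q_{4N}(z;\mu_0)\ge e^{\Delta(x)-M}Q_{3N}(z;\mu_1).
\end{equation*}
Together with~\eqref{eq:UQ} this yields
\begin{equation*}
U_0(x;\mu_0)-M-\log2\le U_{2N}(x;\mu_1)+\Delta(x)\le U_{4N}(x;\mu_0)+M+\log2.
\end{equation*}
The measure $\mu_0$ is independent of $\tau$, and $\E[M\mid\tau]\le C$. By~\eqref{eq:meanU}, the functions
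\begin{equation*}
w_t(x)=\E[U_{2N}(x;\mu_1)\mid\tau=t]+v_t(x)-\log N
\end{equation*}
satisfy $\|w_t\|_\infty\le C$, however small the probability of $t$ may be.

3. Put
\begin{equation*}
D=-\Lambda F_nU_{2N}(\,\cdot\,;\mu_1),\quad V_t=\E[D\mid\tau=t],\quad u_t=F_nw_t+\frac cn(1+F_n)Y_t.
\end{equation*}
Then $\|u_t\|_\infty\le C$, and by~\eqref{eq:mult}
\begin{equation*}
\Lambda_nu_t=-V_t+cF_n^2Y_t+c(1-F_n^2)Y_t=cY_t-V_t.
\end{equation*}

It remains to check~\eqref{eq:V}. Let $\alpha_j$, $\Psi$ and the configuration $\{\theta_j\}$ be those associated with $\mu_1$ by Theorem~\ref{thm:known}. We have $\log|\Psi(re^{ix})|^2=\sum_jE_r(x-\theta_j)$, and $1-\Lambda E_r$ is the Poisson kernel. The operator $\Lambda$ annihilates the constants $\log\kappa_j^2$. As $3N\le n$, the formula~\eqref{eq:martingale} gives
\begin{equation*}
\langle D,f\rangle=\frac1N\sum_{j=2N}^{3N-1}\E\bigl[\oS_{P_rF_nf}\bigm|\alpha_0,\dots,\alpha_{j-1}\bigr].
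\end{equation*}
The operator $P_rF_n$ is an average of rotations, and the ensemble is rotation invariant. By the Jensen inequality,
\begin{equation*}
\E\langle V_\tau,\tau\rangle=\E\langle D,\tau\rangle\le\E\max_{t\in T}|\langle D,t\rangle|\le W(P_rF_nT)\le W(T).
\end{equation*}
In the same way $\E\exp\langle V_\tau,f\rangle\le\E\exp\oS_{P_rF_nf}$. The second inequality in~\eqref{eq:V} now follows from~\eqref{eq:gauss}, because $\|P_rF_nf\|_{1/2}\le\sigma(f)$. Proposition~\ref{prop:coupling} is proved, and with it Proposition~\ref{prop:dual} and Corollary~\ref{cor:finite}.\qed

\section{Scaling limit of the decomposition}\label{sec:limit}

We now complete the proof of Theorem~\ref{thm:gauss}. Estimating the low frequencies of $h$ by its $L_1$-norm, we have, both on the line and on the circle,
\begin{equation}\label{eq:L2}
\|h\|_{L_2}^2\le\sigma(h)^2+2\|h\|_{L_1}^2.
\end{equation}
Note also that~\eqref{eq:main-gauss} implies $\sigma(f-h_f)\le CW(T)$.

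1. Let $T\subset C_c^\infty(\R)$ be finite. The substitution $x=n\theta/2\pi$ turns the eigenangles into a determinantal process of unit intensity on $[-n/2,n/2)$ with the kernel
\begin{equation*}
\SINE_n(x,y)=\frac{\sin\pi(x-y)}{n\sin(\pi(x-y)/n)}.
\end{equation*}
Mark the quantities related to this process by the index $n$. We have $|\SINE_n|\ge|\SINE|$, and $\SINE_n\to\SINE$ uniformly on compact sets. Hence the vectors $(\oS_f)_{f\in T}$ converge in distribution. Their second moments are bounded, so $W_n(T)\to W(T)$.

Let $h_f^{(n)}$ be given by Corollary~\ref{cor:finite} and extended by zero to $\R$. By~\eqref{eq:L2} these functions are bounded in $L_2$. Pass to a subsequence along which they converge weakly to some $h_f$ and the covariance matrices of the Gaussian vectors in~\eqref{eq:main-gauss} converge. Then $\|h_f\|_{L_1}\le CW(T)$.

Let $g^{(n)}$ be a fixed linear combination of the functions $f-h_f^{(n)}$, and let $g$ be its weak limit. By weak lower semicontinuity, for any $R>0$,
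\begin{equation*}
\frac12\iint_{[-R,R]^2}|g(x)-g(y)|^2\SINE(x,y)^2\,dxdy\le\lim\sigma_n(g^{(n)})^2.
\end{equation*}
Letting $R\to\infty$, we see that the covariance matrix of $(Z_{f-h_f})_{f\in T}$ is dominated by the limit matrix. Therefore $\E\max|Z_{f-h_f}|\le CW(T)$.

2. Let $T=\{f_1,f_2,\dots\}$ be arbitrary, on the line or on the circle; repetitions are allowed. For each $M$ choose smooth compactly supported $f_j^{(M)}$, $j\le M$, with $\sum_j\sigma(f_j-f_j^{(M)})\le1/M$. The value of $W$ on this finite family is at most $W(T)+1/M$. Take its corrections $h_j^{(M)}$ from Step~1 or Corollary~\ref{cor:finite}. By~\eqref{eq:L2} and the diagonal procedure we may assume that $h_j^{(M)}\to h_j$ weakly in $L_2$ for every $j$.

Then $\|h_j\|_{L_1}\le CW(T)$, and $f_j^{(M)}-h_j^{(M)}\to f_j-h_j$ weakly with respect to $\sigma$. The same comparison of covariance matrices gives $\E\max_{j\le J}|Z_{f_j-h_j}|\le CW(T)$ for every $J$. Monotone convergence concludes the proof of Theorem~\ref{thm:gauss}.\qed

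\section{End of the proof of Theorem~\ref{thm:main}}

The arguments of this section apply both to the sine-process and to the unitary ensemble. We first prove an analogue of the Gin\'e---Zinn inequality~\cite{GZ}. The repulsion of particles takes the place of independence.

\begin{lemma}\label{lem:GZ}
For an at most countable $T\subset L_1\cap L_2$ we have
\begin{equation*}
\E\sup_{f\in T}S_{|f|}\le C\Bigl(W(T)+\sup_{f\in T}\|f\|_{L_1}\Bigr).
\end{equation*}
\end{lemma}

\begin{proof}
It is enough to treat finite families for the unitary ensemble. Indeed, the inequality then passes to finite subsets of $C_c^\infty(\R)$ as in Section~\ref{sec:limit}, to all finite families by continuity in $L_1$, and to countable ones by monotone convergence.

Let $a=\max\|f\|_{L_1}$. Colour the particles red or blue, independently and with equal probabilities, and write accordingly $S_f=S_f'+S_f''$. Given the red particles, the blue ones form the determinantal process corresponding to the subspace of those functions in the range of $K_n$ that vanish at the red points. Its intensity lies between zero and that of the whole ensemble. Hence
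\begin{equation*}
\bigl|\E[S_f''\mid\text{red}]-\E S_f\bigr|\le a,\qquad\E[S_{|f|}''\mid\text{red}]\le a.
\end{equation*}
By the first inequality, $S_f'$ differs from $\E[\oS_f\mid\text{red}]$ by at most $a$. Thus $\E\max|S_f'|\le W(T)+a$, and the same holds for $S_f''$. By the second inequality,
\begin{equation*}
\E\max S_{|f|}\le2\E\max S_{|f|}'\le2a+2\E\max|S_{|f|}'-S_{|f|}''|.
\end{equation*}
Given the configuration, $S_f'-S_f''$ is the sum of the values of $f$ with independent random signs. The contraction principle~\cite[Theorem~4.12]{LT} bounds the last expectation by $2\E\max|S_f'-S_f''|\le4(W(T)+a)$.
\end{proof}

The following truncation is standard; cf.~\cite[Chapter~9]{TalagrandBook}.

\begin{lemma}\label{lem:trunc}
Let $A\subset L_2$ satisfy $\gamma_2(A,L_2)<\infty$. Every $a\in A$ can be written as $a'+a''$ in such a way that, for $A'=\{a':a\in A\}$,
\begin{equation*}
\gamma_2(A',L_2)+\gamma_1(A',L_\infty)+\sup_{a\in A}\|a''\|_{L_1}\le C\gamma_2(A,L_2).
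\end{equation*}
\end{lemma}

\begin{proof}
Take sets $A_j$ that are optimal up to the factor two in the definition of $\gamma_2$. Let $\pi_ja$ be a point of $A_j$ nearest to $a$, and let $d_j=\pi_{j+1}a-\pi_ja$. Then $a=\sum d_j$ and $\sum2^{j/2}\|d_j\|_{L_2}\le C\gamma_2(A,L_2)$. Let $d_j'$ equal $d_j$ where $|d_j|\le2^{-j/2}\|d_j\|_{L_2}$, and zero elsewhere. Each of the numbers
\begin{equation*}
2^{j/2}\|d_j'\|_{L_2},\qquad2^j\|d_j'\|_{L_\infty},\qquad\|d_j-d_j'\|_{L_1}
\end{equation*}
is at most $2^{j/2}\|d_j\|_{L_2}$. Put $a'=\sum d_j'$. As $a$ varies, the partial sum $\sum_{i<j}d_i'$ takes at most $\prod_{i\le j}|A_i|\le2^{2^{j+1}}$ values. We use these values as the $(j+1)$-th approximating set for $A'$ in both norms, and sum the geometric series.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By~\eqref{eq:gauss}, the process $\oS_f$ has subgaussian increments in the norm $\|\cdot\|_{1/2}$. By~\eqref{eq:poisson}, it satisfies the Bernstein inequality
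\begin{equation*}
\mathbb P(|\oS_f|>u)\le2\exp\bigl(-C^{-1}\min(u^2/\|f\|_{L_2}^2,\,u/\|f\|_{L_\infty})\bigr).
\end{equation*}
The generic chaining bounds~\cite[Chapters~2 and~4]{TalagrandBook} then give
\begin{equation}\label{eq:chaining}
W(T_1)\le C\gamma_2(T_1,\dH(\R)),\qquad W(T_2)\le C\bigl(\gamma_2(T_2,L_2)+\gamma_1(T_2,L_\infty)\bigr).
\end{equation}
By~\eqref{eq:trivial}, $W(T_3)\le2\E\sup_{T_3}S_{|f|}$. This proves $W(T)\le C\mathscr D(T)$.

Conversely, let $W(T)<\infty$. Take $h_f$ from Theorem~\ref{thm:gauss} and put $g_f=f-h_f$. The majorizing measure theorem~\cite{Talagrand87,TalagrandBook} gives
\begin{equation*}
\gamma_2(\{g_f\},\dH(\SINE))\le C\,\E\sup|Z_{g_f}|\le CW(T).
\end{equation*}
For any $g$ write $g=g^\flat+g^\sharp$, where $g^\flat$ contains the frequencies $|u|\le2\pi$ (on the circle, $|k|\le n$) and $g^\sharp$ the remaining ones. We have $\sigma(g)^2=\|g^\flat\|_{1/2}^2+\|g^\sharp\|_{L_2}^2$. Consequently, the sets $T_1=\{g_f^\flat\}$ and $A=\{g_f^\sharp\}$ satisfy
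\begin{equation*}
\gamma_2(T_1,\dH(\R))+\gamma_2(A,L_2)\le CW(T).
\end{equation*}
Apply Lemma~\ref{lem:trunc} to $A$ and put $T_2=A'$, $T_3=\{h_f+(g_f^\sharp)''\}$. Then $T\subset T_1+T_2+T_3$. The chaining functionals of $T_2$ and the $L_1$-norms of the elements of $T_3$ are at most $CW(T)$. Since $T_3\subset T-T_1-T_2$, the estimates~\eqref{eq:chaining} give $W(T_3)\le CW(T)$. Lemma~\ref{lem:GZ} now yields $\E\sup_{T_3}S_{|f|}\le CW(T)$.
\end{proof}

\section{Traces of powers of a unitary matrix}

It remains to derive Corollary~\ref{cor:traces}. We use the fact that the maximum modulus of a trigonometric polynomial of degree at most $2m$ is at most twice its maximum over a uniform grid of $Cm$ points.

\begin{proof}[Proof of Corollary~\ref{cor:traces}]
1. Real linear functionals of $\mathbf p$ are the variables $\oS_f$, where $f$ is a trigonometric polynomial of degree at most $m$ with zero average. Let $T$ correspond to a countable dense subset of the dual unit ball. Then $\E\|\mathbf p\|=W(T)$. As $m\le n$, the norms $\sigma$ and $\|\cdot\|_{1/2}$ agree on such polynomials, and $\E\|\mathbf g\|=\E\sup_T|Z_f|$. The first inequality of the corollary follows from~\eqref{eq:chaining} and the majorizing measure theorem.

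2. The de la Vall\'ee Poussin operator $\mathcal V=2F_{2m}-F_m$ fixes the elements of $T$ and does not increase $\sigma$. With $h_f$ from Theorem~\ref{thm:gauss}, write $f=\mathcal V(f-h_f)+\mathcal Vh_f$. By the Sudakov---Fernique inequality, $\E\sup|Z_{\mathcal V(f-h_f)}|\le CW(T)$.

Next, $Z_{\mathcal Vh}=\langle G,h\rangle$, where $G$ is a stationary Gaussian trigonometric polynomial of degree less than $2m$ and variance at most $4m^2$. Hence $\E\|G\|_\infty\le Cm\sqrt{\log m}$. Since $|\langle G,h_f\rangle|\le\|G\|_\infty\|h_f\|_{L_1}/n$, the second inequality follows.

3. Let $\phi$ be the kernel of $F_{m+1}$, and consider the norm for which $\|\mathbf p\|=\max_x|\oS_{\phi(\cdot-x)}|$. For large $m$ and $|x-y|\ge m^{-1/2}$, the increment of the corresponding Gaussian field between $x$ and $y$ has variance at least
\begin{equation*}
C^{-1}m\sum_{m/4\le k\le m/2}(1-\cos k(x-y))\ge C^{-1}m^2.
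\end{equation*}
The Sudakov minoration gives $\E\|\mathbf g\|\ge C^{-1}m\sqrt{\log m}$.

Fix $J\in\mathbb N$ and let $m\ge2^{J+1}$. For $1\le j\le J$ let $\phi_j$ be $2^j$ times the Poisson kernel of radius $1-2^j/m$. Then
\begin{equation*}
0\le\phi(\theta)\le\frac{Cm}{1+m^2|\theta|^2}\le C\phi_j(\theta).
\end{equation*}
The scalar product of $\phi_i$ and $\phi_j$ corresponding to $\|\cdot\|_{1/2}$ is at most $2m^22^{-|i-j|}$. Thus the function $g=CJ^{-1}\sum_j\phi_j$ satisfies
\begin{equation*}
g\ge\phi,\qquad\E S_g\le C2^Jn,\qquad\|g\|_{1/2}^2\le Cm^2/J.
\end{equation*}
It follows that $|\oS_{\phi(\cdot-x)}|\le\oS_{g(\cdot-x)}+C2^Jn$. Applying~\eqref{eq:gauss} at the points of the grid, we get
\begin{equation*}
\E\|\mathbf p\|\le Cm\sqrt{(\log m)/J}+C2^Jn.
\end{equation*}
If $m\sqrt{\log m}/n\to\infty$, then $\limsup\E\|\mathbf p\|/\E\|\mathbf g\|\le C/\sqrt J$. As $J$ is arbitrary, the proof is complete.
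\end{proof}

\begin{question*}
For which $\beta$ does Theorem~\ref{thm:main} hold for the sine-$\beta$ process, with constants depending on $\beta$? What is its analogue for the Airy process?
\end{question*}

\begin{thebibliography}{99}
\bibitem{ABB} L.-P. Arguin, D. Belius, P. Bourgade. Maximum of the characteristic polynomial of random unitary matrices. \textit{Comm. Math. Phys.} \textbf{349} (2017), 703--751.

\bibitem{BL} W. Bednorz, R. Lata\l a. On the boundedness of Bernoulli processes. \textit{Ann. of Math.} \textbf{180} (2014), 1167--1203.

\bibitem{BM} W. Bednorz, R. Martynek. The suprema of infinitely divisible processes. \textit{Ann. Probab.} \textbf{50} (2022), 397--417.

\bibitem{BMM} W. Bednorz, R. Martynek, R. Meller. A short proof of the Bernoulli decomposition theorem. arXiv:2609.21476.

\bibitem{BO} A. Borodin, A. Okounkov. A Fredholm determinant formula for Toeplitz determinants. \textit{Integr. Equ. Oper. Theory} \textbf{37} (2000), 386--396.

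\bibitem{BSZ} P. Bourgade, M. Sodin, O. Zeitouni. The Paley--Wiener excess and a local law for the $\mathrm{Sine}_\beta$ process. arXiv:2611.12602.

\bibitem{BrLieb} H. J. Brascamp, E. H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \textit{J. Funct. Anal.} \textbf{22} (1976), 366--389.

\bibitem{Bufetov} A. I. Bufetov. The expectation of a multiplicative functional under the sine-process. \textit{Funct. Anal. Appl.} \textbf{58} (2024), 120--128.

\bibitem{BufetovExcess} A. I. Bufetov. The sine-process has excess one. arXiv:1912.13454.

\bibitem{CMN} R. Chhaibi, T. Madaule, J. Najnudel. On the maximum of the C$\beta$E field. \textit{Duke Math. J.} \textbf{167} (2018), 2243--2345.

\bibitem{CN} R. Chhaibi, J. Najnudel. On the circle, $GMC^\gamma=\varprojlim C\beta E_n$ for $\gamma=\sqrt{2/\beta}$ ($\gamma\le1$). arXiv:1904.00578.

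\bibitem{CK} I. Csisz\'ar, J. K\"orner. \textit{Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd ed. Cambridge University Press, 2011.

\bibitem{DS} P. Diaconis, M. Shahshahani. On the eigenvalues of random matrices. \textit{J. Appl. Probab.} \textbf{31A} (1994), 49--62.

\bibitem{GC} J. S. Geronimo, K. M. Case. Scattering theory and polynomials orthogonal on the unit circle. \textit{J. Math. Phys.} \textbf{20} (1979), 299--310.

\bibitem{GZ} E. Gin\'e, J. Zinn. Some limit theorems for empirical processes. \textit{Ann. Probab.} \textbf{12} (1984), 929--989.

\bibitem{vanHandel} R. van Handel. On the subgaussian comparison theorem. arXiv:2512.18588.

\bibitem{HST} D. Hua, A. Song, S. Tudose. On Talagrand's convexity conjecture. arXiv:2605.10908.

\bibitem{JL} K. Johansson, G. Lambert. Multivariate normal approximation for traces of random unitary matrices. \textit{Ann. Probab.} \textbf{49} (2021), 2961--3010.

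\bibitem{KN} R. Killip, I. Nenciu. Matrix models for circular ensembles. \textit{Int. Math. Res. Not.} (2004), no.~50, 2665--2701.

\bibitem{Kitaev} A. Yu. Kitaev. Quantum measurements and the Abelian stabilizer problem. arXiv:quant-ph/9511026.

\bibitem{LT} M. Ledoux, M. Talagrand. \textit{Probability in Banach Spaces}. Springer, 1991.

\bibitem{Liu} J. Liu. Simple and sharp generalization bounds via lifting. arXiv:2508.18682.

\bibitem{LiuZadik} J. Liu, I. Zadik. A Bayesian proof of the Bernoulli theorem. arXiv:2608.11031.

\bibitem{PaqZei} E. Paquette, O. Zeitouni. The maximum of the CUE field. arXiv:1602.08875.

\bibitem{PZ} R. Pathak, N. Zhivotovskiy. A remark on the majorizing measures theorem for general processes. arXiv:2606.03973.

\bibitem{Simon} B. Simon. \textit{Orthogonal Polynomials on the Unit Circle}. Amer. Math. Soc., 2005.

\bibitem{Talagrand87} M. Talagrand. Regularity of Gaussian processes. \textit{Acta Math.} \textbf{159} (1987), 99--149.

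\bibitem{TalagrandBook} M. Talagrand. \textit{Upper and Lower Bounds for Stochastic Processes: Decomposition Theorems}, 2nd ed. Springer, 2021.

\bibitem{Totik} V. Totik. \textit{Weighted Approximation with Varying Weight}. Lecture Notes in Math. 1569, Springer, 1994.

\bibitem{Zadik} I. Zadik. A Bayesian proof and interpretation of Talagrand's majorizing measure theorem. arXiv:2605.30321.
\end{thebibliography}
\end{document}
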